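# Near-Optimal Decision Rules under Causal Interventions on Unknown Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Verification methods bound the error of a given decision rule when specified mechanisms of a causal model change. We study how to construct a rule whose worst-case error is close to the best possible, when the targets of the interventions are unknown. Our adversary watches a Bayesian network being sampled and overrides up to $k$ features of its choice, with effects that propagate downstream. For every fully observed network with a binary label, we give a rule whose worst-case error is at most $3/2+\varepsilon$ times that of the best rule facing $O(k\log(1/\varepsilon))$ overrides. The bound has no additive term and does not depend on the size, treewidth or parameters of the network. The rule takes a near-linear number of arithmetic operations and needs no compilation. Under a standard cryptographic assumption the trade-off is optimal. Against a benchmark facing $K$ overrides, the best ratio achievable in polynomial time is $3/2+2^{-\Theta(K/k)}$ for large $K/k$, and no constant ratio is achievable for $K<2k$.

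## 1 Introduction

A deployed classifier changes the behaviour of the people and institutions that produce its inputs. Wang, Lyle and Kwiatkowska [2021] model such changes as interventions on a causal Bayesian network. They show that computing the worst-case error of a decision rule is as hard as MAP inference, and they bound it by compiling the rule and the network into one arithmetic circuit. Their stated goal is decision-making systems with provable causal robustness.

Two obstacles separate verification from that goal. A verifier does not say which rule to deploy, or whether a much better rule exists. It must also be told which mechanisms will change, although often one knows only that few will [Schölkopf et al., 2021]. An insurance applicant, for example, may alter a few attributes, and which ones will depend on the applicant.

Constructing an optimal rule appears harder than verifying one, since it adds a minimization over all decision functions to an intractable maximization. We show that it can nevertheless be done approximately on every fully observed network. The construction never computes a worst-case error. Instead, we prove that any attack on our rule yields a second attack such that no rule does much better against both.

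Our contributions are as follows. First, we formalize robust synthesis with unknown intervention targets. Second, we give a rule that is within a factor $3/2+\varepsilon$ of optimal, provided the benchmark faces $O(\log(1/\varepsilon))$ times as many interventions (Theorem 1). The guarantee is multiplicative, so it remains informative when the optimal error is exponentially small. Third, we prove that both the factor and the growth of the budget are optimal for efficient procedures (Theorem 2). Finally, we extend the rule to hidden confounders of bounded reach and to more than two labels.

#### Related Work

The verification method of Wang et al. [2021] was extended to credal networks by Wijk et al. [2022]. Both take the rule as given.

When the unstable mechanisms are known, one can predict from an invariant conditional [Rojas-Carulla et al., 2018] or delete the unstable factors by graph surgery [Subbaswamy et al., 2019]. These predictors are minimax optimal under additional conditions, but not in general [Subbaswamy et al., 2022; Liu et al., 2023; Kühne et al., 2026]. If every feature is a possible target, they discard all evidence from the descendants of the label.

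For independent observations, Huber [1965] showed that a clipped likelihood ratio test is minimax under contamination, and our Lemma 1 is a version of his construction. Recent work treats adaptive contamination of fixed hypotheses, asymptotic optimality and sample complexity [Saha and Ramdas, 2024; 2026; Vallinayagam et al., 2026]. Clipping also gives optimal private tests [Canonne et al., 2019], and Delgosha et al. [2022] study sparse attacks on Gaussian mixtures. In a causal network, an override additionally changes the distributions from which later features are drawn, so the adversary can steer the process. We know of no earlier efficient rule with a bounded approximation ratio for unknown targets on general networks.

We borrow three further ideas. Comparing with a handicapped optimum is resource augmentation [Sleator and Tarjan, 1985]. Letting one hypothesis impersonate another is the symmetrization argument for arbitrarily varying channels [Csiszár and Narayan, 1988]. Pseudorandom generators were used to prove hardness of robust classification by Bubeck et al. [2019].

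## 2 Background and Notation

We write $\mathbf X=(X_1,\dots,X_n)$ for the discrete features and $Y\in\{0,1\}$ for the label. We put $\bar y=1-y$ and $a_+=\max(a,0)$. Until Section 5 there are no other variables.

#### Decision Rules

A decision rule $F$ predicts $y$ on input $\mathbf x$ with probability $F(y\mid\mathbf x)$. Deterministic decision functions are a special case.

#### Causal Bayesian Networks

A causal Bayesian network $\mathcal N$ consists of a directed acyclic graph on $(\mathbf X,Y)$ and a conditional probability table (CPT) for each variable. Variables are sampled in a fixed topological order, in which $Y$ may appear anywhere.

Given $\mathbf x$, we write $P_{i,y}$ for the row of the CPT of $X_i$ selected by $\mathbf x$ and $y$. It depends on $\mathbf x$ only through $x_1,\dots,x_{i-1}$. If $Y$ is not a parent of $X_i$, then $P_{i,0}=P_{i,1}$.

## 3 The Robust Synthesis Problem

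### 3.1 Intervention Classes

The modeller divides the features into three sets, any of which may be empty:

- the *intervenable* features $\mathbf W$, whose mechanisms may all change;
- the *suspect* features $\mathbf S$, a few of which may be attacked;
- the remaining *invariant* features.

The mechanism of $Y$ is invariant. As in Wang et al. [2021], each variable in $\mathbf W$ has a *context*, a prescribed set of earlier variables that its new mechanism may read. This covers their parametric and structural interventions. The case of main interest is $\mathbf S=\mathbf X$.

**Definition 1 (Attack).** A *$k$-attack* $\sigma$ consists of new CPTs for $\mathbf W$, with the prescribed contexts as parents, and an override strategy. When a suspect feature is reached, its *natural value* is drawn from its CPT, given the final values of its parents. The strategy sees this value and everything drawn earlier, and chooses the *final value*, possibly at random. On every history, at most $k$ final values differ from the natural ones.

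The rule sees only final values. We write $p_\sigma(\mathbf x,y)$ for their joint distribution with the label.

Any parametric or structural intervention on $\mathbf W$ and on $k$ suspect features is a $k$-attack, provided its contexts respect the order. We call an attack *static* if, as in this case, its overrides are confined to $k$ features fixed in advance.

### 3.2 Problem Definition and Complexity

**Definition 2 (Robust Risk).** The error of $F$ under $\sigma$, its robust risk, and the optimal robust risk are

$$\operatorname{err}(F,\sigma)=\sum_{\mathbf x,y}p_\sigma(\mathbf x,y)F(\bar y\mid\mathbf x),\qquad R_k(F)=\sup_{k\text{-attacks }\sigma}\operatorname{err}(F,\sigma),\qquad \mathrm{OPT}_k=\inf_G R_k(G).$$

The infimum ranges over all rules, whatever their computational cost. The quantity $R_0(F)$ is the interventional robustness of Wang et al. for the event of misclassification.

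**Theorem 1.** *Let $k\ge1$ and $0<\varepsilon\le1/2$. There is $K=O(k\log(1/\varepsilon))$ such that, on every network, the rule $F$ of Algorithm 1 has the following property. For every $k$-attack $\sigma$ there is a $K$-attack $\sigma^*$ such that every rule $G$ satisfies*

$$\operatorname{err}(F,\sigma)\le\operatorname{err}(G,\sigma)+\left(\tfrac12+\varepsilon\right)\operatorname{err}(G,\sigma^*).\tag{1}$$

*In particular,*

$$R_k(F)\le\left(\tfrac32+\varepsilon\right)\mathrm{OPT}_K.$$

*Evaluating $F$ reads at most two rows of each CPT. It takes $O\big(nd\log d\cdot\log(\frac k\varepsilon\log\frac{2n}p)\big)$ arithmetic operations, where $d$ bounds the domain sizes and $p$ is the least positive CPT entry. Its bit complexity is polynomial in the input size, $k$ and $1/\varepsilon$.*

Thus any bound proved for any rule at budget $K$ transfers to $F$ at budget $k$, up to the factor $3/2+\varepsilon$.

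For the converse, a *procedure* is a randomized polynomial-time algorithm that maps a network and an input $\mathbf x$ to a label. It has *ratio $\rho$ for $(k,K)$* if the rule it defines satisfies $R_k\le\rho\cdot\mathrm{OPT}_K$ on every network.

We assume that there is an injective pseudorandom generator. This is a polynomial-time injection $g:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ whose output on a uniform seed cannot be distinguished from uniform in randomized polynomial time. Such generators exist if one-way permutations do [Goldreich, 2001, Section 3.4].

**Theorem 2.** *Assume that an injective pseudorandom generator exists, and fix $1\le k\le K$. The following hold even for networks with $\mathbf W=\emptyset$.*

1. *Every procedure has ratio at least $3/2+2^{-CK/k}$, where $C$ is an absolute constant.*
2. *If $K<2k$, no procedure has a constant ratio.*
3. *If $k\ge2$ and both $R_k$ and $\mathrm{OPT}_K$ are defined using static attacks only, no procedure has a constant ratio.*

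Part 3 explains why Definition 1 lets the adversary choose its targets adaptively. The bound of Theorem 1 applies to static attacks as well, but no efficient rule can compete with a benchmark that faces only static attacks.

## 4 Synthesis of Robust Decision Rules

The attack $\sigma^*$ in Theorem 1 is a *mirror* of $\sigma$: under label $y$, it tries to reproduce what $\sigma$ produces under label $\bar y$. We will compute numbers $\Lambda_y(\mathbf x)$, independent of $\sigma$, such that

$$p_{\sigma^*}(\mathbf x,y)\ge\Lambda_y(\mathbf x)\,p_\sigma(\mathbf x,\bar y).$$

If $\Lambda_0+\Lambda_1$ is at least about $2$ at every input, then predicting in proportion to $\Lambda_y$ gives (1).

Exact imitation would achieve this, but could need $n$ overrides. The task is to imitate well enough with about $k$, even on inputs that are exponentially unlikely.

### 4.1 Clipping a Mechanism

**Lemma 1.** *Let $P_0,P_1$ be distributions on a finite set, and let $\tau>0$. There are positive functions $\varphi_0,\varphi_1$ with $\varphi_0\varphi_1=1$ such that, for both $y$, we have $\max\varphi_y\le e^{2\tau}\min\varphi_y$ and*

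$$\sum_v\min(P_y,\varphi_yP_{\bar y})(v)+e^\tau\sum_v(\varphi_yP_{\bar y}-P_y)_+(v)=1.\tag{2}$$

The function $\varphi_1$ is the likelihood ratio $P_1/P_0$, clipped to a suitably placed interval. We define the *excess* of a value $v$ by

$$r_y(v)=\left(1-\frac{P_y(v)}{\varphi_y(v)P_{\bar y}(v)}\right)_+,$$

with $r_y(v)=0$ if $P_{\bar y}(v)=0$. At most one of $r_0(v),r_1(v)$ is nonzero, so $r_0+r_1\le1$.

Equation (2) defines a *filter* for label $y$. Given $v\sim P_y$, the filter keeps $v$ with probability $\min(1,\varphi_y(v)P_{\bar y}(v)/P_y(v))$. Otherwise it *redraws* from the distribution proportional to $(\varphi_yP_{\bar y}-P_y)_+$. Hence

$$\begin{aligned}\Pr(\text{output }v,\text{ no redraw})&=\varphi_y(v)P_{\bar y}(v)\,(1-r_y(v)),\\ \Pr(\text{output }v,\text{ redraw})&=\varphi_y(v)P_{\bar y}(v)\,e^\tau r_y(v).\end{aligned}\tag{3}$$

Each redraw gains a factor $e^\tau$, while changing one value costs at most a factor $e^{2\tau}$ in $\varphi_y$. So a constant number of redraws can pay for one override, whatever the value of $\tau$.

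### 4.2 Choosing the Clipping Levels

A small $\tau$ can make the filter redraw too often. A large $\tau$ can leave too few redraws to pay for the overrides. The right value depends on the whole input, but the mirror attack must act online. We therefore let $\tau$ grow as excess accumulates, and let the mirror guess the starting value. Put

$$\delta=\varepsilon/6,\qquad D=\lceil\log_2(7+2/\delta^2)\rceil,\qquad\tau_\ell=2^\ell\ln(1+\delta/k),$$

$$w_0=1-\delta,\qquad w_j=\delta2^{-j}\quad(j\ge1).$$

The weights $w_j$ sum to one.

**Definition 3 (Run).** The *run from $j$* on $\mathbf x$ starts at level $j$ with a counter at zero, and visits the suspect features in order. At feature $i$, let $\ell_i$ be the current level. Apply Lemma 1 to $P_{i,0},P_{i,1}$ and $\tau_{\ell_i}$, obtaining $\varphi_{i,y}$ and $r_{i,y}$. Add $r_{i,0}(x_i)+r_{i,1}(x_i)$ to the counter. If the counter is now at least $8k$, reset it to zero and raise the level by one.

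The level $\ell_i$ depends only on $j$ and the earlier features.

### 4.3 The Decision Rule

Let $\pi_y(\mathbf x)$ be the product of the CPT entries of $Y$ and of the invariant features at $(\mathbf x,y)$. We say that $\mathbf x$ *excludes* $y$ if $\pi_y(\mathbf x)=0$, or if $P_{i,y}(x_i)=0$ for more than $k$ suspect features. In that case $p_\sigma(\mathbf x,y)=0$ for every $k$-attack.

> **Algorithm 1: Robust prediction**
>
> **Input:** network $\mathcal N$, features $\mathbf x$, budget $k$, accuracy $\varepsilon$.
>
> 1. If $\mathbf x$ excludes some label $y$, return $\bar y$.
> 2. For $j=0,1,2,\dots$, perform the run from $j$, abandoning it if its level exceeds $j+D$. Keep the first run that is not abandoned. Let $j$ and $\nu$ be its initial and final levels.
> 3. For $y\in\{0,1\}$, compute from this run
> $$\Lambda_y=(1-\delta)\,w_j\,\frac{\pi_y(\mathbf x)}{\pi_{\bar y}(\mathbf x)}\,\prod_{i\in\mathbf S}\varphi_{i,y}(x_i)\cdot\exp\Big(\tfrac78\sum_{i\in\mathbf S}\tau_{\ell_i}r_{i,y}(x_i)-3k\tau_\nu\Big).$$
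> 4. Return $y$ with probability $\Lambda_y/(\Lambda_0+\Lambda_1)$.

### 4.4 The Mirror Attack

Put $K_0=60k(D+1)$ and $K=K_0+k+1$.

**Definition 4 (Mirror Attack).** Given a $k$-attack $\sigma$, the attack $\sigma^*$ draws $j$ with probability $w_j$ and follows the run from $j$ on the final values as they appear. It also operates a copy of $\sigma$. Once the label $y$ is drawn, the copy and its CPTs for $\mathbf W$ are given the label $\bar y$.

At a suspect feature, $\sigma^*$ passes the natural value through the filter for $y$ at the current level. It shows the result to the copy as a natural value, and adopts the copy's choice as the final value. After $K_0+1$ redraws the filter is switched off.

For features that precede $Y$ we have $P_{i,0}=P_{i,1}$, and both filters are the identity (see Appendix A.1). So $\sigma^*$ does not need the label before it is drawn. It overrides a feature only when the filter redraws or the copy overrides, so it is a $K$-attack.

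Theorem 1 follows from two inequalities. Both concern an arbitrary $\mathbf x$ that excludes neither label.

**Proposition 1.** *For every $k$-attack $\sigma$ and both labels $y$, $\;p_{\sigma^*}(\mathbf x,y)\ge\Lambda_y\,p_\sigma(\mathbf x,\bar y)$.*

**Proposition 2.** *$\Lambda_0\Lambda_1\ge(1-5\delta)^2$.*

The proofs are in Appendix A. They also show that the deterministic rule choosing the larger $\Lambda_y$ has ratio $2+2\varepsilon$.

## 5 Extensions

#### Hidden Variables

Suppose that the network also has hidden variables, which the adversary can neither see nor alter. Replace the parents of $\mathbf W$ by their contexts, and keep only the edges that leave hidden variables. The resulting connected components are the confounded components of Tian and Pearl [2002].

**Proposition 3.** *Suppose that every component containing a suspect feature consists of hidden variables and at most $b$ suspect features. Then there is a rule $F$ with $R_k(F)\le(3/2+\varepsilon)\mathrm{OPT}_K$ for $K=O(b^2k\log(1/\varepsilon))$. It is computed by Algorithm 1 together with $O(nd)$ marginal queries within components.*

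These queries can be answered by arithmetic circuits for the components. The circuits need no ordering constraints and do not encode the rule.

#### More Than Two Labels

**Proposition 4.** *With $m$ labels and $K$ as in Theorem 1, there is a rule $F$ with $R_k(F)\le\big(1+(m-1)(\tfrac12+\varepsilon)\big)\mathrm{OPT}_K$. It is computed by applying steps 2 and 3 of Algorithm 1 to pairs of labels.*

## 6 Conclusions

We have shown that a near-optimal causally robust rule can be computed on every fully observed Bayesian network, without knowing the intervention targets and without solving the verification problem. We have also determined, up to the constant in the exponent, how the best efficient ratio depends on the budget of the benchmark.

The guarantee is relative to the optimum, so a numerical bound on the risk still requires verification. The constant in $K$ is large, and we have not tried to reduce it. It remains open whether $K=2k$ already permits a constant ratio, and how accurately the CPTs must be estimated for the guarantee to survive.

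## A Proof of Theorem 1

### A.1 Proof of Lemma 1

For $c>0$, let $\varphi_1$ be $P_1/P_0$ clipped to $[ce^{-\tau},ce^\tau]$, with $\varphi_1=c$ where both distributions vanish. Let $\varphi_0=1/\varphi_1$, and put

$$m_+=\sum_v(P_1-ce^\tau P_0)_+(v),\qquad m_-=\sum_v(ce^{-\tau}P_0-P_1)_+(v).$$

The positive and negative parts of $\varphi_1P_0-P_1$ have masses $m_-$ and $m_+$. So the left side of (2) for $y=1$ is $1-m_++e^\tau m_-$.

The positive and negative parts of $\varphi_0P_1-P_0$ have masses $m_+/(ce^\tau)$ and $e^\tau m_-/c$. So the left side for $y=0$ is $1+(m_+-e^\tau m_-)/c$.

Both equal one when $m_+=e^\tau m_-$. The function $m_+-e^\tau m_-$ is continuous in $c$, tends to $1$ as $c\to0$, and tends to $-\infty$ as $c\to\infty$. We take its least zero. ∎

This function is piecewise linear, so $c$ can be found by sorting the likelihood ratios. If $P_0=P_1$, then $m_+$ and $m_-$ cannot both be positive. Both therefore vanish, and the filters never redraw.

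### A.2 Termination and Cost

By (3), $\varphi_y(v)P_{\bar y}(v)e^\tau r_y(v)\le1$. If $r_y(v)>0$, then $\varphi_y(v)P_{\bar y}(v)>P_y(v)$. Hence $r_y(v)\le e^{-\tau}/p$ whenever $P_y(v)>0$.

Suppose that $\mathbf x$ excludes neither label and that $e^{\tau_j}\ge n/p$. In the run from $j$, the total excess is at most $2(k+1)<8k$, so the level never rises. Since $\tau_0\ge\delta/(2k)$, step 2 performs $O(\log(\frac k\varepsilon\log\frac{2n}p))$ runs. Each takes $O(nd\log d)$ operations.

We may take $\delta$ rational. Then $e^{\tau_\ell}=(1+\delta/k)^{2^\ell}$ is rational, with polynomially many bits at every level used, so the runs can be computed exactly. The numbers $\Lambda_y$ need only be approximated from below within a factor $1-\delta$. We allow for this rounding in A.5.

### A.3 Proof of Proposition 1

Fix $\mathbf x$, and let $j,\nu,\ell_i,\varphi_{i,y},r_{i,y}$ come from the run kept by Algorithm 1. Sums and products over $i$ range over $\mathbf S$.

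Let $\mathbf z$ be a vector of natural values for $\mathbf S$. Let $s_y(\mathbf z,\mathbf x)$ be the probability that $\sigma$ chooses the values of $\mathbf x$ on $\mathbf W\cup\mathbf S$ when it is shown, in order, the label $y$, the natural values $\mathbf z$ and the invariant values in $\mathbf x$. Then

$$p_\sigma(\mathbf x,\bar y)=\pi_{\bar y}(\mathbf x)\sum_{\mathbf z}s_{\bar y}(\mathbf z,\mathbf x)\prod_iP_{i,\bar y}(z_i).\tag{4}$$

Only vectors $\mathbf z$ that differ from $\mathbf x$ in at most $k$ positions contribute. The rows and the levels are determined by $\mathbf x$, so they do not vary with $\mathbf z$.

For $\sigma^*$, count only the executions that draw this $j$ and make at most $K_0$ redraws. In these the filter is never switched off. Let $\mathbf z$ now denote the filter's outputs. Summing (3) over the possible sets of redraws gives

$$p_{\sigma^*}(\mathbf x,y)\ge w_j\,\pi_y(\mathbf x)\sum_{\mathbf z}s_{\bar y}(\mathbf z,\mathbf x)\,\Gamma(\mathbf z)\prod_i\varphi_{i,y}(z_i)P_{i,\bar y}(z_i),\tag{5}$$

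where

$$\Gamma(\mathbf z)=\mathbb E\Big[\exp\Big(\sum_i\tau_{\ell_i}\xi_i\Big)\mathbf 1\{N\le K_0\}\Big].$$

Here the $\xi_i$ are independent Bernoulli variables with means $r_{i,y}(z_i)$, and $N=\sum_i\xi_i$.

The run uses at most $D+1$ levels and accumulates less than $8k+1$ excess at each. So for every contributing $\mathbf z$,

$$\mathbb EN\le(D+1)(8k+1)+k\le K_0/6.$$

It follows that

$$\Pr(N\ge K_0)\le\frac{(\mathbb EN)^{K_0}}{K_0!}\le(e/6)^{K_0}\le\delta.$$

By independence, and since $\delta\le1/8$,

$$\mathbb E[\xi_i\mid N\le K_0]\ge r_{i,y}(z_i)\Pr(N-\xi_i<K_0)\ge\tfrac78\,r_{i,y}(z_i).$$

Jensen's inequality, applied conditionally on $N\le K_0$, now gives

$$\Gamma(\mathbf z)\ge(1-\delta)\exp\Big(\tfrac78\sum_i\tau_{\ell_i}r_{i,y}(z_i)\Big)\ge(1-\delta)\exp\Big(\tfrac78\sum_i\tau_{\ell_i}r_{i,y}(x_i)-k\tau_\nu\Big).$$

By Lemma 1, $\prod_i\varphi_{i,y}(z_i)\ge e^{-2k\tau_\nu}\prod_i\varphi_{i,y}(x_i)$. Substituting both bounds in (5) and comparing with (4) proves the proposition. ∎

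### A.4 Proof of Proposition 2

The run completes the levels $j,\dots,\nu-1$, accumulating at least $8k$ excess at each. Since $\tau_{\ell+1}=2\tau_\ell$,

$$\sum_i\tau_{\ell_i}\big(r_{i,0}(x_i)+r_{i,1}(x_i)\big)\ge8k(\tau_\nu-\tau_j).$$

In the product $\Lambda_0\Lambda_1$, the factors involving $\pi$ and $\varphi$ cancel. Therefore

$$\Lambda_0\Lambda_1\ge(1-\delta)^2w_j^2\exp(k\tau_\nu-7k\tau_j).\tag{6}$$

We also have $\delta/2\le k\tau_0\le\delta$.

**Case $j=0$.** The right side of (6) is at least $(1-\delta)^4e^{-6\delta}\ge(1-5\delta)^2$.

**Case $j\ge1$.** The run from $j-1$ was abandoned, so it reached level $j+D$. We claim that the run from $j$ enters each level $\ell\in\{j,\dots,j+D\}$ no later than the run from $j-1$ does.

This is clear for $\ell=j$. While at level $\ell$, the two runs add the same nonnegative amount at any given feature, and each enters the level with an empty counter. So the run that enters first also leaves no later, and the claim follows by induction.

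Hence $\nu=j+D$. The exponent in (6) is then at least

$$\delta2^{j-1}(2^D-7)\ge2^j/\delta=1/w_j.$$

Since $e^u\ge u^2$ for $u\ge0$, we obtain $\Lambda_0\Lambda_1\ge(1-\delta)^2$. ∎

### A.5 Completing the Proof

We prove (1) separately at each $\mathbf x$. If $\mathbf x$ excludes a label, it contributes nothing to $\operatorname{err}(F,\sigma)$.

Otherwise, rounding $\Lambda_y$ down preserves Proposition 1. By Proposition 2, the rounded values satisfy $\Lambda_0+\Lambda_1\ge2(1-6\delta)=2(1-\varepsilon)$. Hence

$$F(y\mid\mathbf x)\le\frac{\Lambda_y}{2(1-\varepsilon)}\le\left(\tfrac12+\varepsilon\right)\Lambda_y.$$

By linearity we may assume that $G$ predicts a fixed label $\bar y$ at $\mathbf x$. The contribution of $\mathbf x$ to $\operatorname{err}(F,\sigma)$ is

$$p_\sigma(\mathbf x,y)F(\bar y\mid\mathbf x)+p_\sigma(\mathbf x,\bar y)F(y\mid\mathbf x)\le p_\sigma(\mathbf x,y)+\left(\tfrac12+\varepsilon\right)p_{\sigma^*}(\mathbf x,y),$$

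by Proposition 1. This is the contribution of $\mathbf x$ to the right side of (1). Both $\sigma$ and $\sigma^*$ are $K$-attacks, so the bound on $R_k(F)$ follows. ∎

For the deterministic rule, the larger $\Lambda_y$ is at least $1-\varepsilon$. So $F(y\mid\mathbf x)\le(1+2\varepsilon)\Lambda_y$, and the same argument gives ratio $2+2\varepsilon$.

## B Proof of Theorem 2

### B.1 A Hiding Lemma

We first show that an efficient procedure yields a single rule that passes many tests at once, because it cannot tell which test is encoded in the network.

Fix a *base network* with rational CPTs and $\mathbf W=\emptyset$, in which $Y$ comes first and the features $\mathbf Z$ take values in a finite set $\Omega$. A *test* is a pair $(y,\omega)$, where $\omega:\Omega\to[0,1]$ takes rational values. Let $h_y(\omega)$ be the maximum of $\mathbb E[\omega(\mathbf Z)\mid Y=y]$ over $K$-attacks. It is attained by a deterministic attack, so it is rational.

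**Lemma 2.** *Suppose that a procedure has ratio $\rho$ for $(k,K)$, and put $c=\rho-1$. For every finite family of tests there are $f_0,f_1:\Omega\to[0,1]$ with $f_0+f_1=1$ such that*

$$\mathbb E_\sigma[\omega(\mathbf Z)f_y(\mathbf Z)\mid Y=\bar y]\le c\,h_y(\omega)\tag{7}$$

*for every test in the family and every $k$-attack $\sigma$. The same holds in the static model, for static $(k-1)$-attacks $\sigma$.*

*Proof.* Let $N$ be a common denominator of the values of the functions $\omega$, and let $M$ be a large integer. Take one string in $\{0,1\}^{2\lambda}$, called a *lock*, for each test and for each pair $(\mathbf z,u)\in\Omega\times[N]$. Build a network with a uniform label $Y$, followed by these features:

- A suspect *switch*, whose natural value is $0$ and whose other values are the tests.
- The features $\mathbf Z$. They follow the base network if the switch is $0$, and have constant natural values otherwise.
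- An invariant uniform $U\in[N]$, and an invariant *key* of $\lambda$ uniform bits.
- Invariant deterministic gates that check whether $g(\text{key})$ equals the current lock. This is the lock of $(\mathbf Z,U)$ if the switch is $0$, and the lock of the selected test otherwise.
- An invariant *report*, equal either to $Y$ or to the symbol "?".

If the check fails, the report is $Y$. If it succeeds with switch $0$, the report is "?" with probability $1/M$. If it succeeds with switch $(y,\omega)$, the report is "?" with probability $1$ when $Y=\bar y$, and with probability $h_y(\omega)/M$ when $Y=y$. The network has size polynomial in $\lambda$.

Fix a test $(y,\omega)$ and write $h=h_y(\omega)$. Declare its lock *live*. For each $\mathbf z$, also declare live a uniformly random set of $N\omega(\mathbf z)$ of the locks $(\mathbf z,u)$. Draw live locks as images of independent uniform seeds under $g$, and draw all other locks uniformly.

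With probability $1-O(2^{-\lambda})$, none of the other locks lies in the image of $g$. Assume this for now. Since $g$ is injective, the key opens any given live lock with probability $2^{-\lambda}$.

Consider the rule that follows the report and predicts $\bar y$ on "?". It errs only when $Y=y$ and the report is "?". Conditioning on the final value of the switch shows that

$$\mathrm{OPT}_K\le\frac{2^{-\lambda}h}{2M}.$$

Let $q$ be the probability that the procedure predicts $y$ when the switch is $(y,\omega)$, the features $\mathbf Z$ are natural, $U$ is uniform, the key is correct and the report is "?". The attack that always selects this switch causes error at least $2^{-\lambda}q/2$. Hence $q\le\rho/M$.

Let $F_y(\mathbf z,u)$ be the probability that the procedure predicts $y$ on switch $0$, a live pair $(\mathbf z,u)$, its key and the report "?". Consider the attack that selects the switch $(y,\omega)$ when $Y=y$, and plays $\sigma$ on the base network when $Y=\bar y$. This is a $k$-attack, in the static case as well. Its error is at least

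$$\frac{2^{-\lambda}}{2M}\Big((1-q)h+\mathbb E_\sigma\big[\mathbf 1\{(\mathbf Z,U)\text{ live}\}F_y(\mathbf Z,U)\mid Y=\bar y\big]\Big).$$

So the expectation in this expression is at most $(\rho-1+\rho/M)h$.

Now average over the locks. Let $\bar F_y(\mathbf z,u)$ be the mean of $F_y(\mathbf z,u)$ when *all* locks are live. For any live set containing $(\mathbf z,u)$, the mean of $F_y(\mathbf z,u)$ is $\bar F_y(\mathbf z,u)+o(1)$ as $\lambda\to\infty$. Otherwise a distinguisher could generate this one lock and its key, receive the other locks as challenges, and run the procedure. The number of locks is constant, so a hybrid argument would contradict pseudorandomness.

Let $f_y(\mathbf z)$ be the average of $\bar F_y(\mathbf z,u)$ over $u$. These functions sum to one and do not depend on the chosen test. Each lock $(\mathbf z,u)$ is live with probability $\omega(\mathbf z)$, so (7) holds up to an error of $\rho/M+o(1)$. Take a limit point as $\lambda\to\infty$, and then as $M\to\infty$. ∎

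### B.2 Proof of Part 1

We may assume that $c\le1$. Put $s=\max(1,\lfloor k/16\rfloor)$, so that $s\ge k/32$.

#### One Round

A *round* consists of $s^2$ suspect coins with values $\pm1$. Let $H_t$ be the sum of the first $t$ coins, frozen once it reaches $\pm s$, and let $H=H_{s^2}$. With $\Phi$ the uniform distribution, define

$$A=\Big(1-\frac H{2s}\Big)\Phi,\qquad B=\Big(1+\frac H{2s}\Big)\Phi.$$

These are probability distributions, and $\Phi=(A+B)/2$.

**Claim.** *If the CPTs of a round are the conditionals of $A$, then some $k$-attack produces exactly $B$.*

*Proof.* Let $\alpha$ and $\beta$ be the conditional probabilities of $+1$ at the next coin under $A$ and $B$. Both equal $1/2$ after freezing. Before freezing, the martingale property of $H_t$ under $\Phi$ gives

$$\alpha=\frac12-\frac1{2(2s-H_t)},\qquad\beta=\frac12+\frac1{2(2s+H_t)}.$$

Thus $1/4\le\alpha\le\beta\le3/4$ and $\beta-\alpha\le1/s$.

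Split the round into consecutive groups of $\lceil s/16\rceil$ coins, the last possibly shorter. There are at most $\min(s^2,16s)\le k$ groups, and we allow one override in each.

Let $u$ be the conditional probability, given the final values so far, that the current group's override has been used. If it has not been used, change a natural $-1$ to $+1$ with probability

$$\frac{\beta-\alpha}{(1-\alpha)(1-u)}.$$

This is at most one when $u\le1/4$, and it makes the conditional probability of $+1$ exactly $\beta$.

The next value of $u$ is $(u\alpha+\beta-\alpha)/\beta$ after a $+1$, and $u(1-\alpha)/(1-\beta)$ after a $-1$. Both are at most $u+4/s$. Since $u$ starts at zero in each group, it is at most $1/4$ before every coin. ∎

Let $\Sigma$ be the sum of all coins in the round. By optional stopping, $\mathbb E_\Phi[H\Sigma]=\mathbb E_\Phi[H^2]$, and this equals the expected number of steps that $H_t$ takes. It is therefore at least $s^2\Pr(|H|=s)$ and at least $s^2\Pr(|H|<s)$, hence at least $s^2/2$. Consequently

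$$\mathbb E_A\Sigma\le-s/4,\qquad\operatorname{Var}_A\Sigma\le3s^2/2.\tag{8}$$

#### The Base Network

Put $L=\lceil1408K/k\rceil$. There are up to $L$ independent rounds, with distribution $A$ if $Y=0$ and $\Phi$ if $Y=1$. After round $t$, an invariant coin halts the process with probability $1/(L-t+1)$. Later natural values are constant, and our tests ignore them.

The number $T$ of rounds is uniform on $[L]$. Under any attack, the observed rounds are the first $T$ of the rounds $b_1,\dots,b_L$ that the attack would produce if the process did not halt early. That sequence is independent of $T$.

Apply Lemma 2 to the three kinds of test below. Let $a_t$ be the mean of $f_1$ on outcomes with $t$ rounds distributed as $A^{t-1}\times B$. Let $a_*$ be its mean on outcomes with $L$ rounds distributed as $A^L$.

**First tests.** For each $t$, take $y=1$ and $\omega=\mathbf 1\{T=t\}$, so that $h_1(\omega)=1/L$. Under label $0$, apply the Claim to round $t$. Then (7) gives

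$$a_t\le c.$$

**Second test.** Take $y=1$, and let $\omega$ indicate that $T=L$ and that the sum of all coins is at most $-Ls/8$. Under label $1$ the natural coins are independent and fair, and overrides change their sum by at most $2K\le Ls/16$. Chebyshev's inequality gives $h_1(\omega)\le256/L^2$.

Under $A^L$, the sum exceeds $-Ls/8$ with probability at most $96/L$, by (8). So (7), with no overrides, gives

$$a_*\le(96+256c)/L\le1/4.$$

**Third test.** Take $y=0$. Put $\gamma=A/(2\Phi)\in[1/4,3/4]$, and define

$$\omega(b_1,\dots,b_t)=\gamma(b_1)\cdots\gamma(b_{t-1})\,(1-\gamma(b_t)),$$

omitting the last factor when $t=L$. Along every sequence $b_1,\dots,b_L$ these weights sum to one, so $h_0(\omega)=1/L$.

We have $\gamma\Phi=A/2$ and $(1-\gamma)\Phi=B/2$. So (7), with no overrides, gives

$$\sum_{t=1}^L2^{-t}(1-a_t)+2^{-L}(1-a_*)\le c.$$

Substituting $a_t\le c$ and $a_*\le1/4$ yields $c\,(2-2^{-L})\ge1-2^{-L-2}$. Hence $c\ge1/2+2^{-L-3}$, which proves Part 1 with $C=1412$. ∎

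### B.3 Proof of Part 2

The base network has $2k$ suspect features with values in $[N]\cup\{\bot\}$. Under label $0$, the first $k$ are independent and uniform on $[N]$, and the last $k$ equal $\bot$. Under label $1$ the halves are exchanged.

For $\mathbf a\in[N]^k$, let $\omega$ indicate the set $\{\mathbf a\}\times[N]^k$. To reach this set under label $0$, an attack must override the whole second half. As $K<2k$, some natural value in the first half must already agree with $\mathbf a$. So $h_0(\omega)\le k/N$.

Under label $1$, a $k$-attack can write $\mathbf a$ in the first half. By (7), the average of $f_0(\mathbf a,\mathbf b)$ over $\mathbf b\in[N]^k$ is at most $ck/N$. Symmetrically, the average of $f_1(\mathbf a,\mathbf b)$ over $\mathbf a$ is at most $ck/N$ for every $\mathbf b$. Hence $1\le2ck/N$, which is false for large $N$. ∎

### B.4 Proof of Part 3

The base network has an invariant uniform pair $(I,J)\in[N]^2$ and $2N$ suspect bits, with natural values

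$$Z_i=\mathbf 1\{Y=0,\ I=i\},\qquad Z'_j=\mathbf 1\{Y=1,\ J=j\}.$$

Let $\mathbf z_{ij}$ be the outcome with $(I,J)=(i,j)$ and all bits zero. Fix $i$, and let $\omega$ indicate $\{\mathbf z_{ij}:j\in[N]\}$.

Under label $1$, a static attack reaches $\mathbf z_{ij}$ only if it controls $Z'_j$. So $h_1(\omega)\le K/N^2$. Under label $0$, fixing $Z_i=0$ gives each $\mathbf z_{ij}$ probability $1/N^2$. By (7), $\sum_jf_1(\mathbf z_{ij})\le cK$.

Symmetrically, $\sum_if_0(\mathbf z_{ij})\le cK$ for every $j$. Summing gives $N^2\le2cKN$, which is false for large $N$. ∎

## C Proofs of Propositions 3 and 4

### C.1 Proof of Proposition 3

The adversary's choices do not involve hidden variables. After these are summed out, the probability of a history of natural and final values is the adversary's factors times one factor for each component. So the conditional distribution of the next natural value depends only on the earlier final values, the label if it has been drawn, and the earlier natural values in the same component.

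Let $\mathcal N^\circ$ be the fully observed network whose CPT rows are these conditional distributions, evaluated with natural values equal to final values. Rows for histories of weight zero are chosen arbitrarily. Each other entry is a ratio of two marginals within a component. The two networks give the same distribution for the next natural value as long as nothing in its component has been overridden.

An $m$-attack $\sigma$ on either network can therefore be simulated by a $bm$-attack on the other. In components where $\sigma$ has not yet overridden anything, show it the real natural values. In the remaining components, privately draw natural values from the conditional distributions of the network being simulated, and show it those. Always adopt its choice as the final value. At most $m$ components are affected, and each costs at most $b$ overrides.

Let $F$ be the rule of Algorithm 1 for $\mathcal N^\circ$ with budget $bk$. Let $K'=O(bk\log(1/\varepsilon))$ be the corresponding budget from Theorem 1. Then

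$$R_k^{\mathcal N}(F)\le R_{bk}^{\mathcal N^\circ}(F)\le\left(\tfrac32+\varepsilon\right)\mathrm{OPT}_{K'}^{\mathcal N^\circ}\le\left(\tfrac32+\varepsilon\right)\mathrm{OPT}_{bK'}^{\mathcal N}.$$

The algorithm needs only the rows selected by its input, so $O(nd)$ marginals suffice. ∎

### C.2 Proof of Proposition 4

Identify the labels with $\mathbb Z_m$ and put $c=1/2+\varepsilon$. For $t\ne0$, let $\sigma^t$ be the mirror attack in which each label $z$ imitates $z+t$, using the filters and runs for that pair.

Fix $\mathbf x$. For distinct labels $y,z$ that it does not exclude, Appendix A gives numbers $\Lambda_{z,y}$ with

$$p_{\sigma^{y-z}}(\mathbf x,z)\ge\Lambda_{z,y}\,p_\sigma(\mathbf x,y),\qquad c\,(\Lambda_{z,y}+\Lambda_{y,z})\ge1.$$

For each non-excluded $y$, put $q_y=(1-c\sum_{z\ne y}\Lambda_{z,y})_+$, where the sum is over non-excluded labels. If exactly $a$ of the $q_y$ are positive, their sum is at most $a-\binom a2\le1$. So we can choose $F(y\mid\mathbf x)\ge q_y$ for all these $y$.

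Suppose that $G$ predicts $y$ at $\mathbf x$. On true labels other than $y$, the error of $F$ under $\sigma$ is at most that of $G$. On true label $y$, it is zero if $y$ is excluded, and otherwise at most

$$p_\sigma(\mathbf x,y)(1-q_y)\le c\sum_{z\ne y}p_{\sigma^{y-z}}(\mathbf x,z).$$

Each term on the right is an error of $G$ under a different mirror attack. Summing over $\mathbf x$ gives

$$\operatorname{err}(F,\sigma)\le\operatorname{err}(G,\sigma)+c\sum_{t\ne0}\operatorname{err}(G,\sigma^t).$$

This extends to randomized $G$ by linearity, and the proposition follows. ∎
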